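# A Region-Free Correctness Proof for Bounded Integer LTL Parameter Synthesis of Parametric Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezděk, Beneš, Barnat and Černá gave a symbolic method for LTL parameter synthesis of diagonal-free parametric timed automata with bounded integer parameters. It rests on the theorem that their pk-extrapolation is a finite abstraction which preserves accepting runs. We give a short proof of this theorem, after two necessary corrections to the printed definitions. One max–min formula sends each point of an extrapolated zone to an equivalent point of the original zone. Applied to forward zones, it shows that extrapolation adds no finite paths. Applied to backward zones, it gives the passage to infinite runs. Clock regions are not used. We also give a short correctness proof of the synthesis algorithm on finite abstractions.

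## 1 Introduction

Automata-based model checking reduces the verification of a Linear Temporal Logic (LTL) formula to a search for an accepting cycle. For a timed automaton [2], the search runs over *zones*, which are sets of clock valuations described by bounds on clock differences. Infinitely many zones may be reachable, so large bounds are relaxed by an *extrapolation* [10]. One must then prove that the cycles of the resulting finite graph describe real behaviour.

A parametric timed automaton leaves some timing constants open, and the task is to find the values for which the specification holds. This is undecidable in general [3]. For bounded integer parameters, Bezděk, Beneš, Barnat and Černá [7] solve it symbolically by combining the *pk-extrapolation* with a search called *Cumulative NDFS*. Their central theorem says that the pk-extrapolation is a finite abstraction preserving accepting runs for every parameter valuation.

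There are two difficulties. Extrapolation adds clock valuations, which might enable new finite paths. Moreover, longer and longer prefixes of an infinite path might require incompatible choices of delays.

**Related Work.** For automata without parameters, the first difficulty was settled by Bouyer [8], who showed that an extrapolated zone lies in the region closure of the original. Behrmann et al. [6] proved a version in terms of simulations. The statement of our Lemma A.1 is a special case of their result, and the clock equivalence we use comes from their paper. The earlier proofs known to us analyse negative cycles in constraint graphs.

The second difficulty was settled by Tripakis [18] and, for simulation-based abstractions, by Li [15]. The proof in [7] adapts Li's region argument in eleven lemmas and leaves the simulation property of the extrapolation as an observation. The shortest proof we know is that of Herbreteau, Srivathsan and Walukiewicz [13, Theorem 7]. It applies König's lemma to a graph of regions and quotes both the pre-stability of regions and Bouyer's inclusion. A different, non-convex parametric extrapolation is studied in [4, 5].

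**Contribution.** We resolve both difficulties with one lemma, which we prove by an explicit formula. The lemma implies that extrapolation does not change the zone of valuations from which a given finite path can be executed. Hence there are only finitely many such zones, and decreasing sequences of them stabilise. This replaces the construction of regions, their stability and their comparison with extrapolation. The only results about zones that we quote are the specifications of the ordinary matrix operations. The proof shows that exactly the same infinite transition sequences occur before and after abstraction.

Several ingredients are borrowed. The max–min device is the lattice step in the proof of the Stone–Weierstrass theorem [17]. Closure of zones under such operations is familiar from tropical convexity; see [1] for its use in timed verification. Termination of backward analysis is classical [12], although it is usually derived from regions. Our argument for Cumulative NDFS adapts a standard invariant of nested depth-first search [9, 16]. What we have not found elsewhere is the max–min proof of the extrapolation lemma and its second use in place of regions.

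**Outline.** Section 2 fixes the model. Section 3 describes the abstraction and states the main theorem. Section 4 treats the algorithm, and Section 5 concludes. The theorems are proved in Appendices A and B.

## 2 Preliminaries and Problem Statement

We fix finitely many parameters, each ranging over a bounded interval of integers. The finite set of parameter valuations is denoted by $\mathit{Val}$. An *expression* $e$ is an affine function of the parameters with integer coefficients, and $e[v]$ is its value at $v\in\mathit{Val}$.

The clocks are $x_0,\dots,x_m$, where $x_0$ is constantly zero. The set of clock valuations is
$$V=\{\eta\in\mathbb R_{\ge0}^{m+1} : \eta_0=0\}.$$
The valuation $\eta+d$ adds $d\ge0$ to every coordinate except the zeroth, and $\eta\langle R\rangle$ sets the clocks in $R$ to zero. A *simple*, or diagonal-free, guard is a finite conjunction of comparisons $x_i\bowtie e$ with ${\bowtie}\in\{<,\le,\ge,>\}$.

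**Definition 2.1 (PTBA).** A *parametric timed Büchi automaton* $A$ has finitely many locations, an initial location $l_0$, and a set of accepting locations. Each location $l$ has a simple guard $\mathit{Inv}(l)$ as its invariant. There are finitely many transitions $t=(l,g,R,l')$, where $g$ is a simple guard and $R$ is a set of clocks. A *path* is a finite or infinite sequence of consecutive transitions starting at $l_0$.

**Definition 2.2 (PTBA semantics).** For $v\in\mathit{Val}$, evaluate all guards and invariants at $v$. The system $[\![A]\!]_v$ has states $(l,\eta)$ and two kinds of moves:

- a *delay* from $(l,\eta)$ to $(l,\eta+d)$, allowed if $\eta+d\models\mathit{Inv}(l)$;
- an *action* along $t=(l,g,R,l')$ from $(l,\eta)$ to $(l',\eta\langle R\rangle)$, allowed if $\eta\models g$ and $\eta\langle R\rangle\models\mathit{Inv}(l')$.

A *step* $\eta\to_t\eta'$ is an action along $t$ followed by a delay. Let $I$ be the set of valuations reached from $(l_0,\mathbf 0)$ by a delay. A path $t_0t_1\cdots$ is *executable* if there are steps
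$$\eta^0\to_{t_0}\eta^1\to_{t_1}\cdots\qquad\text{with }\eta^0\in I.$$
An infinite sequence of this kind is a *run*. It is *accepting* if it visits accepting locations infinitely often.

For $W\subseteq V$, we write $\mathrm{Post}_t(W)$ and $\mathrm{Pre}_t(W)$ for the image and preimage of $W$ under $\to_t$. These operators and the set $I$ depend on $v$, which will be clear from the context.

**Problem Formulation.** Given a PTBA $A$, compute the valuations $v\in\mathit{Val}$ for which $[\![A]\!]_v$ has no accepting run.

Bounded integer LTL synthesis reduces to this problem by the usual product with an automaton for the negated formula. In [7] the product is also assumed to have no accepting runs of finite total duration (Zeno runs). Our proofs do not use this assumption. When it holds, the accepting runs we obtain are automatically non-Zeno.

## 3 Symbolic Semantics

We first recall the representation of zones and then define the abstraction.

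### 3.1 Constrained Parametric Difference Bound Matrices

A *difference constraint* has the form $x_i-x_j\prec c$, where ${\prec}\in\{<,\le\}$ and $c\in\mathbb Z$. We also allow the vacuous bound $<\infty$. A *zone* is a subset of $V$ defined by finitely many difference constraints.

A real variable $y$ can be *eliminated* from a system of difference constraints. Replace the lower and upper bounds on $y$ by the sums of all pairs $a-y\prec c$ and $y-b\prec'c'$, where a sum is strict if either summand is. The result is again a system of difference constraints. It describes the projection of the solution set, because finitely many bounds on a real number are satisfiable exactly when each lower bound is compatible with each upper bound.

A *difference bound matrix* has one constraint $x_i-x_j\prec_{ij}c_{ij}$ for each pair $(i,j)$, with the entries $(0,j)$ at least as strong as $x_0-x_j\le0$. It is *canonical* if its diagonal bounds are $\le0$ and each entry $(i,j)$ is at least as strong as the sum of the entries $(i,k)$ and $(k,j)$, for every $k$.

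We use the standard operations on these matrices [11]. The Floyd–Warshall algorithm either detects that the zone is empty or returns a canonical matrix for it. Intersection with a guard, and reset and time elapse on canonical matrices, compute the corresponding sets exactly.

Eliminating a variable from a canonical matrix yields only constraints already implied by the remaining entries. Thus $x_i-x_j$ ranges over the whole nonempty interval allowed by the entries $(i,j)$ and $(j,i)$. The canonical matrix of a nonempty zone $Z$ is therefore unique and *tight*:
$$c_{ij}=\sup_{\zeta\in Z}(\zeta_i-\zeta_j),\quad\text{attained exactly when $\prec_{ij}$ is $\le$.}\tag{1}$$

A *constrained parametric difference bound matrix* [14] is a pair $(C,D)$, where $C$ is a set of parameter constraints and $D$ is a matrix whose finite bounds are expressions. A *symbolic state* $S$ consists of a location and the set of pairs $(v,\eta)$ satisfying such a pair. We write
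$$S_v=\{\eta:(v,\eta)\in S\},\qquad C(S)=\{v\in\mathit{Val}:S_v\ne\emptyset\},$$
and call $S_v$ the *slice* at $v$. As in [7], two states with the same location and the same slices are equal.

**Definition 3.1 (PTBA symbolic semantics).** The initial symbolic states are computed from $\mathbf 0$ by time elapse and intersection with $\mathit{Inv}(l_0)$. For $t=(l,g,R,l')$, the *$t$-successors* of a state at $l$ are computed by intersection with $g$, reset of $R$, intersection with $\mathit{Inv}(l')$, time elapse, and intersection with $\mathit{Inv}(l')$ again.

The computation uses the ordinary matrix operations and canonises after each intersection. Whenever it compares two expressions, it branches on the outcome and records the outcome in $C$. Empty branches are discarded.

### 3.2 Finite Abstraction

Let $M_0=0$. For $i\ge1$, let $M_i$ be the maximum of $0$ and all values $e[v]$, where $v\in\mathit{Val}$ and $x_i\bowtie e$ occurs in a guard or an invariant.

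**Definition 3.2 (pk-extrapolation).** For a nonempty zone $Z$, the zone $\mathrm{Ex}(Z)$ is obtained by replacing each entry $x_i-x_j\prec_{ij}c_{ij}$ of its canonical matrix with
$$
\begin{cases}
x_i-x_j<\infty & \text{if } c_{ij}>M_i,\\
x_i-x_j<-M_j & \text{if } c_{ij}<-M_j,\\
x_i-x_j\prec_{ij}c_{ij} & \text{if } -M_j\le c_{ij}\le M_i.
\end{cases}
$$
We put $\mathrm{Ex}(\emptyset)=\emptyset$. The *pk-extrapolation* $\alpha_{pk}(S)$ is the set of states obtained by canonising $S$ and applying the same rule to its parametric entries, branching as above on the three cases.

Each entry is kept or weakened, so $Z\subseteq\mathrm{Ex}(Z)$. Each resulting entry has finitely many possible values, so $\mathrm{Ex}$ has finite range.

*Example 3.3.* Let $M_1=M_2=3$ and $p\in\{0,\dots,3\}$, and consider the state given by $x_1-x_2=2p$. It is unchanged on the branch $2p\le3$ and becomes $x_1-x_2>3$ on the branch $2p>3$. For $p=3$, the point $(x_1,x_2)=(5,1)$ is new, but no guard distinguishes it from the old point $(7,1)$.

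A *time-abstracting simulation* on $[\![A]\!]_v$ relates states with the same location. Every action or delay of the first state must be matched by a move of the same kind from the second, with related targets. The lengths of the delays may differ.

**Definition 3.4 (Abstraction).** An *abstraction* $\alpha$ assigns to each symbolic state $S$ a set of states at the same location such that, for every $v$:

- (a) $S_v\ne\emptyset$ if and only if $Q_v\ne\emptyset$ for some $Q\in\alpha(S)$;
- (b) if $Q\in\alpha(S)$ and $Q_v\neq\emptyset$, then $S_v\subseteq Q_v$, and every point of $Q_v$ is simulated at that location by a point of $S_v$.

It is *finite* if only finitely many states occur in its values.

The graph $[\![A]\!]^\alpha$ has as initial states the members of $\alpha(S)$ for initial $S$. It has an edge labelled $t$ from $Q$ to each member of $\alpha(S)$, for every $t$-successor $S$ of $Q$. A *run* of this graph is an infinite walk from an initial state. It *respects* $v$ if $v\in C(Q)$ for all its states $Q$. Acceptance is again determined by locations.

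*Remark 3.5.* These definitions correct the printed ones of [7] in two places. Without either correction the theorem would be false.

1. In [7] the conditions $c_{ij}\le M_i$ and $c_{ij}\ge-M_j$ for keeping an entry are listed as alternatives. They must hold together, since otherwise every constant entry could be kept and finiteness would fail.
2. The symbolic successor in [7] tests the target invariant only after time elapse. This gives the same slices when invariants are upper bounds, but not in general. An accepting location with invariant $x\ge1$ and a loop resetting $x$ would have a symbolic cycle and no concrete run.

We have also made the tacit conventions explicit: $M_0=0$ and $M_i\ge0$, empty states are dropped, extrapolation acts on canonical matrices, and simulations preserve locations. Definition 3.4 states the conditions in the form in which the proofs of [7] use them.

The main theorem follows. By Section 2, all guards and invariants are simple and all parameters are bounded integers.

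**Theorem 3.6.** *For every PTBA $A$, the pk-extrapolation is a finite abstraction. For every $v\in\mathit{Val}$, an infinite path is executable in $[\![A]\!]_v$ if and only if it labels a run of $[\![A]\!]^{\alpha_{pk}}$ respecting $v$. In particular, $[\![A]\!]_v$ has an accepting run if and only if $[\![A]\!]^{\alpha_{pk}}$ has an accepting run respecting $v$.*

The appendix of [7] also treats arbitrary finite abstractions. We recover that result without assuming finiteness.

**Theorem 3.7.** *Let $A$ be a PTBA, $\alpha$ an abstraction and $v\in\mathit{Val}$. The runs of $[\![A]\!]_v$ and the runs of $[\![A]\!]^\alpha$ respecting $v$ have the same sequences of locations.*

Both theorems are proved in Appendix A.

## 4 Parameter Synthesis Algorithm

Let $\alpha$ be a finite abstraction. To have a single starting point, add to $[\![A]\!]^\alpha$ a non-accepting root $r$ with $C(r)=\mathit{Val}$ and an edge to each initial state. Neither successors nor abstraction can make an empty slice nonempty. Hence
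$$C(s')\subseteq C(s)\quad\text{whenever $s'$ is reachable from $s$.}\tag{2}$$

The Cumulative NDFS algorithm of [7] is shown below, with one redundant test omitted.

```
CumulativeNDFS:
    Found, Stack, Outer, Inner := ∅
    OuterDFS(r); return Found

OuterDFS(s):
    add s to Stack and to Outer
    for each successor s' of s:
        if s' ∉ Outer and C(s') ⊈ Found: OuterDFS(s')
    if s is accepting and C(s) ⊈ Found: InnerDFS(s)
    remove s from Stack

InnerDFS(s):
    add s to Inner
    for each successor s' of s:
        if s' ∈ Stack: { Found := Found ∪ C(s'); return }
        if s' ∉ Inner and C(s') ⊈ Found: InnerDFS(s')
```

**Theorem 4.1.** *For a PTBA $A$ and a finite abstraction $\alpha$, Cumulative NDFS terminates. Its output contains $v$ if and only if $[\![A]\!]^\alpha$ has an accepting run respecting $v$.*

Appendix B contains the proof. By Theorems 3.6 and 4.1, running the algorithm with $\alpha_{pk}$ and returning $\mathit{Val}\setminus\mathit{Found}$ solves the problem of Section 2.

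## 5 Conclusion

For diagonal-free automata with bounded integer parameters, the correctness of the pk-extrapolation reduces to a single fact: every point added to a zone is equivalent to a point already in it. This fact follows from the closure of difference constraints under minimum and maximum. It controls finite paths directly, and it controls infinite paths because it leaves only finitely many backward zones.

## A Proof of Theorems 3.6 and 3.7

### A.1 Finiteness of pk-extrapolation

For $\eta,\zeta\in V$, write $\eta\approx\zeta$ if, for every $i$, either $\eta_i=\zeta_i$ or both exceed $M_i$. Equivalent valuations satisfy the same guards and invariants under every $v$. They remain equivalent after a common delay or reset. Thus, at each location, $\approx$ is a simulation that matches every move by the same transition or the same delay.

**Lemma A.1.** *For every zone $Z$, each $\eta\in\mathrm{Ex}(Z)$ is equivalent to a point of $Z$.*

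*Proof.* The zone $Z$ is nonempty. Let $\widehat Z\subseteq\mathbb R^{m+1}$ be the set of all real solutions of its canonical matrix, without the requirement $x_0=0$. Then $Z=\{u\in\widehat Z:u_0=0\}$. The set $\widehat Z$ is closed under *shifts*, which add one real number to all coordinates. It is also closed under coordinatewise minimum and maximum. Indeed, $u_i\prec u_j+c$ and $u'_i\prec u'_j+c$ imply $\min(u_i,u'_i)\prec\min(u_j,u'_j)+c$, and likewise for the maximum.

Put
$$J=\{j:\eta_j\le M_j\},\qquad H_i=[\eta_i,\infty)\cup(M_i,\infty).$$
Note that $0\in J$. We claim that for every $i$ and every $j\in J$ there is $u^{ij}\in\widehat Z$ with
$$u^{ij}_j=\eta_j\qquad\text{and}\qquad u^{ij}_i\in H_i.$$
Consider the three cases of Definition 3.2.

- If $c_{ij}>M_i$, then (1) gives $\zeta\in Z$ with $\zeta_i-\zeta_j>M_i$. Shift it so that coordinate $j$ equals $\eta_j\ge0$. Coordinate $i$ then exceeds $M_i$.
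- The case $c_{ij}<-M_j$ cannot occur. It would give $\eta_i-\eta_j<-M_j$, whereas $\eta_i\ge0$ and $\eta_j\le M_j$.
- Otherwise $\eta_i-\eta_j\prec_{ij}c_{ij}$, and (1) gives $\zeta\in Z$ with $\zeta_i-\zeta_j\ge\eta_i-\eta_j$. Shift it so that coordinate $j$ equals $\eta_j$. Coordinate $i$ is then at least $\eta_i$.

This proves the claim. Now let
$$u=\max_{0\le i\le m}\ \min_{j\in J}\ u^{ij}\ \in\widehat Z.$$
Coordinate $i$ of the $i$-th minimum lies in $H_i$, so $u_i\in H_i$ for all $i$. For $j\in J$, coordinate $j$ of every minimum is at most $\eta_j$, so $u_j\le\eta_j$.

If $i\in J$, then $H_i=[\eta_i,\infty)$, and hence $u_i=\eta_i$. In particular $u_0=0$, so $u\in Z$. If $i\notin J$, then $H_i=(M_i,\infty)$, so both $u_i$ and $\eta_i$ exceed $M_i$. Therefore $u\approx\eta$. ∎

The next lemma is the only place where the parameters need attention. We say that a set of symbolic states *represents* a family of zones $(W_v)_{v\in\mathit{Val}}$ if, for every $v$, each of its nonempty slices at $v$ equals $W_v$, and it has such a slice whenever $W_v\ne\emptyset$.

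**Lemma A.2.** *The initial symbolic states represent $I$, the $t$-successors of $S$ represent $\mathrm{Post}_t(S_v)$, and $\alpha_{pk}(S)$ represents $\mathrm{Ex}(S_v)$, each regarded as a family indexed by $v$. Moreover, $\alpha_{pk}$ is a finite abstraction.*

*Proof.* At each branching, a valuation $v$ satisfying the current constraints satisfies exactly one outcome. Along the branch so selected, evaluation at $v$ turns the parametric computation into the ordinary matrix computation of the stated zone. All other branches exclude $v$. This proves the first sentence.

Conditions (a) and (b) of Definition 3.4 now follow from $\mathrm{Ex}(\emptyset)=\emptyset$, the inclusion $Z\subseteq\mathrm{Ex}(Z)$ and Lemma A.1. An extrapolated state is determined by its location and a map from the finite set $\mathit{Val}$ to the finite range of $\mathrm{Ex}$. Hence there are finitely many such states. ∎

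### A.2 Preservation of accepting runs

Fix $v\in\mathit{Val}$. Call a subset of $V$ *saturated* if it is a union of $\approx$-classes.

**Lemma A.3.** *Let $B$ be a saturated zone.*

1. *A zone $Z$ meets $B$ if and only if $\mathrm{Ex}(Z)$ meets $B$.*
2. *$\mathrm{Ex}(B)=B$. Consequently, there are only finitely many saturated zones.*
3. *$\mathrm{Pre}_t(B)$ is a saturated zone for every transition $t$.*

*Proof.* Extrapolation enlarges a zone, and by Lemma A.1 it adds only points equivalent to old ones. This gives part 1 and $\mathrm{Ex}(B)=B$. The range of $\mathrm{Ex}$ is finite, which completes part 2.

The set $\mathrm{Pre}_t(B)$ is saturated because equivalent valuations can take the same step, with equivalent results. It is obtained from $B$ by intersections with guards and invariants, a preimage under a reset, and a preimage under time elapse. Each of these preserves zones. For the reset, substitute $x_0$ for the reset clocks. For time elapse, replace $x_0$ by a new variable $y$ standing for $-d$, add $y-x_0\le0$, and eliminate $y$. ∎

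Given an infinite path $w=t_0t_1\cdots$, define
$$B_n^n=V,\qquad B_k^n=\mathrm{Pre}_{t_k}(B_{k+1}^n)\quad(0\le k<n).$$
These are saturated zones by Lemma A.3(3). The prefix of $w$ of length $n$ is executable exactly when $I$ meets $B_0^n$.

**Lemma A.4.** *An infinite path is executable if and only if all its finite prefixes are.*

*Proof.* Necessity is clear. For sufficiency, note that for each $k$ the sequence $B_k^k\supseteq B_k^{k+1}\supseteq\cdots$ is eventually constant, by Lemma A.3(2). Call its final value $B_k$. Taking $n$ large shows that $I$ meets $B_0$ and that $B_k=\mathrm{Pre}_{t_k}(B_{k+1})$ for each $k$. Choose $\eta^0\in I\cap B_0$, and then successively choose $\eta^{k+1}\in B_{k+1}$ with $\eta^k\to_{t_k}\eta^{k+1}$. ∎

*Proof of Theorem 3.6.* By Lemma A.2, $\alpha_{pk}$ is a finite abstraction. For an infinite path $w=t_0t_1\cdots$, put
$$Z_0=\mathrm{Ex}(I),\qquad Z_{k+1}=\mathrm{Ex}(\mathrm{Post}_{t_k}(Z_k)).$$
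By the same lemma, an abstract run labelled $w$ and respecting $v$ has exactly these slices at $v$. Conversely, if all $Z_k$ are nonempty, the lemma lets us choose such a run one state at a time.

For $k<n$, Lemma A.3(1) and the definition of $\mathrm{Pre}$ give
$$
Z_{k+1}\text{ meets }B_{k+1}^n
\iff \mathrm{Post}_{t_k}(Z_k)\text{ meets }B_{k+1}^n
\iff Z_k\text{ meets }B_k^n .
$$
Thus $Z_n\ne\emptyset$ if and only if $Z_0$ meets $B_0^n$. By Lemma A.3(1) again, this holds if and only if $I$ meets $B_0^n$.

Hence $w$ labels an abstract run respecting $v$ exactly when all its finite prefixes are executable. By Lemma A.4, this means that $w$ is executable. Finally, acceptance depends only on $w$. ∎

*Proof of Theorem 3.7.* Let $\eta^0\to_{t_0}\eta^1\to_{t_1}\cdots$ be a concrete run. Lemma A.2, condition (a) and the inclusion in (b) let us choose, one after another, states $Q^k$ of an abstract run along the same path with $\eta^k\in Q^k_v$.

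Conversely, let $Q^0,Q^1,\dots$ be an abstract run respecting $v$, with labels $t_0,t_1,\dots$ and locations $l_0,l_1,\dots$. By Lemma A.2 and (a), we have $Q^k\in\alpha(S^k)$ for states with $S^0_v=I$ and $S^{k+1}_v=\mathrm{Post}_{t_k}(Q^k_v)$.

Fix $n$. Call $\eta$ *$k$-good* if some sequence of steps from $(l_k,\eta)$ visits exactly $l_{k+1},\dots,l_n$. Every point of the nonempty set $Q^n_v$ is $n$-good. If $Q^k_v$ contains a $k$-good point, then so does $S^k_v$, by (b). For $k>0$, that point has a predecessor in $Q^{k-1}_v$, which is $(k-1)$-good. By descending induction, $I$ contains a $0$-good point.

The executable finite paths that follow $l_0,l_1,\dots$ therefore form an infinite, finitely branching tree. König's lemma gives an infinite branch, and this branch is executable by Lemma A.4. ∎

## B Proof of Theorem 4.1

*Proof.* The graph is finite. Each state receives at most one call of OuterDFS and at most two calls of InnerDFS, so the algorithm terminates. During an inner search launched at $q$, the stack does not change, and every state on it reaches $q$.

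Suppose that an inner search launched at $q$ adds $C(s')$ to $\mathit{Found}$. Then $r$ reaches $s'$, the state $s'$ reaches the accepting state $q$, and $q$ reaches $s'$ by a nonempty walk. Every state on these walks reaches $s'$. By (2), the resulting accepting run respects every $v\in C(s')$.

Conversely, suppose that some accepting run respects $v$ but $v$ never enters $\mathit{Found}$. Call a state $s$ *live* if $v\in C(s)$. The tests involving $\mathit{Found}$ never exclude a live state. By (2), every state that reaches a live state is live. We make two observations about any call InnerDFS($s$) with $s$ live.

1. *No successor of $s$ is on the stack, so the call examines all successors.* Otherwise the call would add $C(s')$ to $\mathit{Found}$ for some stack state $s'$. This state reaches $s$ and is therefore live, so $v$ would enter $\mathit{Found}$.

2. *Every live successor of $s$ has already entered and left the stack.* We use induction on the recursion depth. The call comes either from OuterDFS($s$) or from InnerDFS at a predecessor of $s$. That predecessor is live, so in the latter case $s$ has already left the stack. In both cases the loop of OuterDFS($s$) is complete. Hence every live successor of $s$ has entered the stack, and by observation 1 it has also left.

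Since the graph is finite, there is a cycle of live states that is reachable from $r$ and contains an accepting state $q$. The outer search visits every reachable live state, so OuterDFS($q$) calls InnerDFS($q$).

Consider the moment when this call returns. All inner calls made so far are complete. By observation 1, $\mathit{Inner}$ contains all live successors of its live members. It contains $q$, and hence also the predecessor of $q$ on the cycle. Observation 2, applied to that predecessor, says that $q$ has already left the stack. But $q$ enters the stack only once and is still on it, a contradiction. ∎
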